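# Exact Limits of Linear Programming for Maximum Graph Partitioning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jäger and Srivastav (2005) approximated six graph partitioning problems with a prescribed part size $k=\sigma n$ by semidefinite programming. They also derived several elementary factors that need no semidefinite program. We prove that linear programming cannot improve the elementary factors. The result is unconditional. It holds for fixed $\sigma$ and for all linear relaxations whose feasible region is independent of the input graph: to gain any fixed $\varepsilon>0$, such a relaxation needs $2^{n^{\Omega(1)}}$ inequalities. The best linear factors are $1-2\sigma(1-\sigma)$ for MAX-$k$-UNCUT, $1-\sigma+\sigma^2$ for MAX-$k$-DIRECTED-UNCUT, $\sigma$ for MAX-$k$-DENSE-SUBGRAPH, $\max\{3/4,2\sigma-\sigma^2\}$ for MAX-$k$-VERTEX-COVER, and the known value $1/2$ for the two cut problems. More generally, the basic linear program is optimal in this sense for every constraint satisfaction problem whose parts have fixed positive densities. The main tool converts Sherali–Adams solutions with short-range dependence into lower bounds for arbitrary linear relaxations, without adding variables.

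**Keywords:** maximum graph partitioning, cardinality constraint, extended formulation, lower bound

## 1. Introduction

Let $G=(V,E)$ be a directed graph on $n$ vertices with non-negative edge weights. Fix $0<\sigma<1$, and let $k$ be $\sigma n$ rounded to an integer. Each of the following problems asks for a $k$-element set $S\subseteq V$ that collects as much weight as possible.

- MAX-$k$-CUT collects the edges with exactly one end in $S$.
- MAX-$k$-UNCUT collects the edges with both ends on the same side.
- MAX-$k$-DIRECTED-CUT collects the edges that leave $S$.
- MAX-$k$-DIRECTED-UNCUT collects all edges except those that leave $S$.
- MAX-$k$-DENSE-SUBGRAPH collects the edges with both ends in $S$.
- MAX-$k$-VERTEX-COVER collects the edges with at least one end in $S$.

Jäger and Srivastav (2005) treat all six problems with one semidefinite program. For many values of $\sigma$, their factors reduce to those of linear randomized rounding or independent sampling (their Corollaries 11–14 and Remark 15). We ask how far these factors can be improved if the semidefiniteness constraint is exchanged for arbitrary linear constraints. Table 1 gives the answer. Wherever a factor of Jäger and Srivastav exceeds the second column, their relaxation beats every linear relaxation of size $2^{n^\gamma}$, for some $\gamma>0$ and all large $n$.

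*Table 1. Best factors of small linear relaxations with a graph-independent feasible region.*

| Problem | Best linear factor | Example $\sigma$ | Linear | Jäger–Srivastav |
|---|---|---|---|---|
| MAX-$k$-CUT | $1/2$ | 0.3 | 0.5 | 0.567 |
| MAX-$k$-UNCUT | $1-2\sigma(1-\sigma)$ | 0.4 | 0.52 | 0.5973 |
| MAX-$k$-DIRECTED-CUT | $1/2$ | 0.5 | 0.5 | 0.6507 |
| MAX-$k$-DIRECTED-UNCUT | $1-\sigma+\sigma^2$ | 0.5 | 0.75 | 0.8164 |
| MAX-$k$-DENSE-SUBGRAPH | $\sigma$ | 0.3 | 0.3 | 0.4061 |
| MAX-$k$-VERTEX-COVER | $\max\{3/4,2\sigma-\sigma^2\}$ | 0.6 | 0.84 | 0.8784 |

Algorithms attaining the second column are classical; see Ageev and Sviridenko (1999), Ageev et al. (2001), Feige and Langberg (2001), and the corollaries cited above. Semidefinite hierarchies have since given much better factors (Raghavendra and Tan, 2012; Austrin et al., 2016). Austrin and Stanković (2019) proved hardness results for MAX-$k$-CUT and MAX-$k$-VERTEX-COVER by reduction from Unique Games.

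On the linear side, gaps for the Sherali–Adams hierarchy are known for MAX-CUT, vertex cover and sparsest cut (Charikar et al., 2009) and for dense subgraphs (Bhaskara et al., 2012). Chan et al. (2016) and Kothari et al. (2017) transferred such gaps to arbitrary linear relaxations of constraint satisfaction problems *without* global constraints. Ghosh and Tulsiani (2018) showed that the basic linear program is optimal for those problems. Reductions give further bounds for minimum vertex cover (Bazzi et al., 2015) and for cut problems with general demands (Braun et al., 2016). A recent preprint (arXiv:2612.35578) obtains exponential bounds for MAX-E3-LIN-2, among other problems; we do not use it.

The transfer theorems of Chan et al. and Kothari et al. hide a small instance among many isolated vertices. This is harmless for the two cut problems, so the value $1/2$ in Table 1 already follows from Kothari et al. For the other four problems, the isolated vertices absorb the cardinality constraint and the instance becomes trivial. We know of no earlier tight bound for general linear relaxations of these four problems.

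We prove a transfer lemma in which the hard instance occupies all the variables and is merely relabelled. It yields Table 1, and it extends the optimality of the basic linear program to problems with prescribed part sizes. The bounds persist if semidefinite constraints of order at most $n^\gamma$ are allowed. They are bounds on relaxations, not NP-hardness results, and they do not restrict semidefinite programs of order $n$.

Several ingredients come from earlier work. The factorization argument is due to Yannakakis (1991), and the local distributions follow Charikar et al. (2009). The random blow-up of a small gap instance follows Ghosh and Tulsiani (2018). Lemma 6 is a density-restoring partition in the sense of Göös et al. (2017), and our use of hypercontractivity descends from the hidden matching bound of Gavinsky et al. (2007). Brown-Cohen and Raghavendra (2020) combine related ideas for random constraint satisfaction problems, as do Fei et al. (2025) for streaming algorithms.

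## 2. The relaxations

We allow $q\ge2$ parts and edges with $r\ge2$ ends. Fix a finite non-empty set $\mathcal A$ of non-zero *payoff functions* $a:[q]^r\to[0,1]$. Fix also a probability vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_q)$ with smallest entry $\sigma_{\min}>0$. For each $n$, fix integers $k_c$ with $\sum_c k_c=n$ and $|k_c-\sigma_cn|<1$. A colouring $x:[n]\to[q]$ is *feasible* if it uses each colour $c$ exactly $k_c$ times.

**General Maximization Problem.** An instance $G$ is a list of edges $e=(i_1,\dots,i_r)$, each consisting of distinct vertices. Edge $e$ has a payoff $a_e\in\mathcal A$ and a weight $\omega_e\ge0$, and $\sum_e\omega_e=1$. Let $\mathrm{OPT}(G)$ be the maximum over feasible $x$ of
$$\omega_G(x)=\sum_e\omega_e\,a_e(x_{i_1},\dots,x_{i_r}).$$
The six problems have $q=r=2$, $\boldsymbol\sigma=(\sigma,1-\sigma)$ and a single $0/1$-valued payoff.

We use the model of Chan et al. (2016). A *linear relaxation of size $R$* for $n$ vertices consists of

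- a polyhedron $P$, in any dimension, defined by $R$ inequalities and any number of equations;
- a point $u_x\in P$ for each feasible colouring $x$;
- an affine function $\ell_G$ for each instance $G$, with $\ell_G(u_x)=\omega_G(x)$ for all feasible $x$.

Its value is $\mathrm{REL}(G)=\sup_P\ell_G$, and its *factor* is $\inf_G\mathrm{OPT}(G)/\mathrm{REL}(G)$. As in the program of Jäger and Srivastav, the graph enters only through the objective. Nothing has to be efficiently computable.

The *basic linear program* has a distribution $p_i$ on $[q]$ for each vertex, with $\sum_ip_i(c)=k_c$. For each $r$-tuple of distinct vertices it has a distribution on $[q]^r$ with the corresponding marginals. It maximizes the weighted expected payoff and has size $O(n^r)$.

We describe its gap by finite objects. A *template* consists of

- finitely many types $i$, with masses $m_i>0$ summing to 1;
- distributions $p_i$ on $[q]$ with $\sum_im_ip_i=\boldsymbol\sigma$;
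- finitely many edges $e=(i_1,\dots,i_r)$, in which types may repeat, with payoffs $a_e\in\mathcal A$ and weights $\omega_e\ge0$ summing to 1;
- for each edge, a distribution $\nu_e$ on $[q]^r$ with marginals $p_{i_1},\dots,p_{i_r}$.

For a family $t=(t_i)$ of distributions on $[q]$, put $F(t)=\sum_e\omega_e\,\mathbb E_{t_{i_1}\times\dots\times t_{i_r}}[a_e]$. Define
$$\mathrm{LIN}=\sum_e\omega_e\,\mathbb E_{\nu_e}[a_e],\qquad \mathrm{IND}=\max\Big\{F(t):\sum_im_it_i=\boldsymbol\sigma\Big\},\qquad \varrho^*=\inf\frac{\mathrm{IND}}{\mathrm{LIN}}.$$
The infimum is over all templates with $\mathrm{LIN}>0$. A template with one type and a product distribution shows that $\varrho^*\le1$.

## 3. Determination of the best factor

### 3.1. Main result

**Theorem 1 (Main Theorem).** *Fix $\mathcal A$ and $\boldsymbol\sigma$ as in Section 2.*

*(a) The basic linear program has factor at least $\varrho^*-o(1)$ as $n\to\infty$.*

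*(b) For every $\varepsilon>0$ there is $\gamma>0$ such that, for all large $n$, every linear relaxation of size at most $2^{n^\gamma}$ has factor at most $\varrho^*+\varepsilon$.*

*(c) For the six problems and every $0<\sigma<1$, the value of $\varrho^*$ is given by Table 1.*

The three parts are proved in Sections 3.3, 5 and 6. Part (b) rests on the lemma below.

Let $\Gamma$ be a finite group. Let $[N]$ be divided into classes, each with at least $N_0$ points. Suppose that some unordered pairs of distinct points are called *near*, and that each point is near at most $\Delta$ others, where $\Delta\ge1$.

Let $D\ge1$ be an integer. A *local family of degree $D$* assigns to each $U\subseteq[N]$ with $|U|\le D$ a probability density $\mu_U$ on $\Gamma^U$, relative to the uniform measure. We regard $\mu_U$ as a function of $z\in\Gamma^N$ and require, for $v\in U$:

- **(L1)** averaging $\mu_U$ over $z_v$ gives $\mu_{U\setminus\{v\}}$;
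- **(L2)** if $v$ is near no point of $U$, then $\mu_U=\mu_{U\setminus\{v\}}$.

Put
$$\mu^T=\sum_{J\subseteq T}(-1)^{|T\setminus J|}\mu_J,\qquad K=\sum_{|T|\le D}\mu^T.$$
By (L1), $\mu^T$ has mean zero in each coordinate of $T$. Moreover $\mu_U=\sum_{T\subseteq U}\mu^T$. Hence, for uniform $z$,
$$\mathbb E[Kh]=\mathbb E[\mu_Uh]\quad\text{if $h$ depends only on $z_U$ and }|U|\le D.\tag{1}$$

Let $\Omega$ be the set of pairs $(\pi,s)$, where $\pi$ is a permutation of $[N]$ preserving every class and $s\in\Gamma^N$. For $(\pi,s)\in\Omega$ and $y\in\Gamma^N$, define $z\in\Gamma^N$ by
$$z_v=y_{\pi(v)}\,s_v.\tag{2}$$
We take $(\pi,s)$ and $y$ uniform and independent, so $z$ is uniform. The function $K$ may take very negative values, but its integral over a product set is almost non-negative.

**Lemma 2 (Main Lemma).** *If $N_0\ge2^{50}|\Gamma|^4D^5\Delta$, then all $A\subseteq\Omega$ and $B\subseteq\Gamma^N$ satisfy*
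$$\mathbb E\big[1_A(\pi,s)\,1_B(y)\,K(z)\big]\ge-2^{1-D}.$$

We prove this in Section 4.

### 3.2. From the main lemma to relaxations

**Lemma 3.** *Assume the hypothesis of Lemma 2. Let instances $G_{\pi,s}$, feasible colourings $x_y$ and a function $h$ satisfy $\omega_{G_{\pi,s}}(x_y)=h(z)$ for all $\pi,s,y$. Then every linear relaxation of size $R$ has*
$$\max_{\pi,s}\mathrm{REL}(G_{\pi,s})\ge\min\big\{1,\ \mathbb E[Kh]-(R+1)2^{1-D}\big\}.$$

**Proof:** Call the left side $c$, and suppose $c<1$. By Farkas' lemma,
$$c-h(z)=\sum_{j=0}^R\lambda_j(\pi,s)\,b_j(y),$$
where $\lambda_j\ge0$, $b_0=1$, and $b_j(y)\ge0$ is the slack of the $j$-th inequality at $u_{x_y}$.

Every summand is at most 1 for all arguments. After rescaling, both of its factors therefore take values in $[0,1]$. Such a function is an average of indicator functions of its level sets. Multiply by $K(z)$ and take expectations. Since $\mathbb E[K]=1$, Lemma 2 gives $c-\mathbb E[Kh]\ge-(R+1)2^{1-D}$. □

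### 3.3. Theorem 1, Part (a)

**Lemma 4.** *Let $0<\delta\le\sigma_{\min}$, and suppose that $\sum_im_it_i$ differs from $\boldsymbol\sigma$ by at most $\delta$ in each coordinate. Then $F(t)\le\mathrm{IND}+r\delta/\sigma_{\min}$. Similarly, data $(p,\nu)$ that form a template except for such an error in $\sum_im_ip_i$ can be corrected to a template, lowering $\mathrm{LIN}$ by at most $r\delta/\sigma_{\min}$.*

**Proof:** Put $\eta=\delta/\sigma_{\min}$. The vector $\boldsymbol\sigma-(1-\eta)\sum_im_it_i$ is non-negative with sum $\eta$. So it equals $\eta\tau$ for a distribution $\tau$. Redraw the colour of each end of an edge from $\tau$, independently with probability $\eta$. The new marginals $(1-\eta)t_i+\eta\tau$ have weighted mean $\boldsymbol\sigma$, and each expected payoff drops by at most $r\eta$. The same operation applies to $(p,\nu)$. □

Regard an instance $G$ and an optimal solution of the basic program as a template with masses $1/n$, correcting it by Lemma 4 with $\delta=1/n$. This gives $t$ with $\frac1n\sum_it_i=\boldsymbol\sigma$ and $F(t)\ge\varrho^*\mathrm{REL}(G)-o(1)$.

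Colour each vertex $i$ independently according to $t_i$. With probability $1-o(1)$, every colour class is within $n^{2/3}$ of its prescribed size. In that case, move a uniformly random surplus from each overfull class to the underfull classes. Given the colouring, each vertex moves with probability $o(1)$. Hence $\mathrm{OPT}(G)\ge\varrho^*\mathrm{REL}(G)-o(1)$, uniformly in $G$.

Finally, a uniformly random feasible colouring shows that $\mathrm{REL}(G)\ge\mathrm{OPT}(G)$ is bounded below by a positive constant for large $n$. Part (a) follows. □

## 4. Proof of main Lemma 2

Throughout this section $\kappa=4D$, and $\|\cdot\|$ is the $L^2$ norm for the uniform measure.

### 4.1. Two auxiliary lemmas

A real function $f$ on a power of $\Gamma$ has an orthogonal decomposition $f=\sum_Tf^T$. Here $f^T$ depends only on the coordinates in $T$ and has mean zero in each of them. If only sets with $|T|\le\ell$ occur, hypercontractivity gives
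$$\|f\|_\kappa\le(\kappa|\Gamma|)^{\ell/2}\|f\|$$
(O'Donnell, 2014, Theorem 10.21).

**Lemma 5.** *(a) If $f$ is $0/1$-valued with mean $\alpha$, then*
$$\sum_{|T|=\ell}\|f^T\|^2\le(\kappa|\Gamma|)^{\ell}\alpha^{2-2/\kappa}.$$

*(b) Fix $\pi$. If $\Psi$ depends only on $z_T$ and has mean zero in each coordinate of $T$, then all real functions $f,g$ satisfy*
$$\big|\mathbb E_{s,y}[f(s)g(y)\Psi(z)]\big|\le\mathbb E|\Psi|\cdot\|f^T\|\,\|g^{\pi(T)}\|.$$

**Proof:** (a) Put $f_\ell=\sum_{|T|=\ell}f^T$. Hölder's inequality gives $\|f_\ell\|^2=\mathbb E[ff_\ell]\le\alpha^{1-1/\kappa}\|f_\ell\|_\kappa$. Now apply hypercontractivity.

(b) By (2), $\Psi(z)$ depends only on $s_T$ and $y_{\pi(T)}$, and has mean zero in each of these coordinates. We may therefore replace $f$ and $g$ by $f^T$ and $g^{\pi(T)}$. Apply Cauchy–Schwarz with weight $|\Psi(z)|$. The claim follows because $z$ is independent of $s$, and also independent of $y$. □

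A *pattern on $I\subseteq[N]$* is a non-empty event $C\subseteq\Omega$ that prescribes $(\pi(v),s_v)$ for all $v\in I$.

**Lemma 6.** *Every $A\subseteq\Omega$ can be partitioned into a remainder $A_0$ with $\Pr[A_0]<2^{-\kappa}$ and pieces of the following kind. Each piece $A'$ lies in a pattern $C$ on a set $I$, and*

*(a) $|I|\le D/2$ and $\Pr[A'\mid C]\ge2^{-\kappa}$;*

*(b) $\Pr[C'\mid A']\le256^{|T|}\Pr[C'\mid C]$ for every $T\subseteq[N]\setminus I$ and every pattern $C'\subseteq C$ on $I\cup T$.*

**Proof:** Suppose $\Pr[A]\ge2^{-\kappa}$. Choose a pattern $C$, on any set $I$, that maximizes $256^{-|I|}\Pr[A\mid C]$. Put $A'=A\cap C$. Comparison with the pattern on $\emptyset$ gives
$$1\ge\Pr[A\mid C]\ge256^{|I|}2^{-4D},$$
which proves (a). Maximality also gives $\Pr[A\mid C']\le256^{|T|}\Pr[A\mid C]$, and Bayes' rule yields (b). Remove $A'$ from $A$ and repeat. □

### 4.2. Expansion on one piece

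Fix a piece $A'$ with its $C$ and $I$. Grouping the terms of $K$ by their part outside $I$, write
$$K=\sum_{T\subseteq[N]\setminus I,\ |T|\le D}K_T,\qquad K_T=\sum_{J\subseteq I,\ |J|\le D-|T|}\mu^{J\cup T}.$$
Then $K_\emptyset=\mu_I$.

If $|T|\le D/2$, the bound on $|J|$ is vacuous, and
$$K_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\mu_{I\cup T'}.$$
For larger $T$, we expand every $\mu^{J\cup T}$ and use the triangle inequality. In both cases (L1) gives, with $\ell=|T|$,
$$\mathbb E_{z_T}|K_T|\le2^\ell\,\Theta_\ell(z_I),\qquad \Theta_\ell=\begin{cases}\mu_I,&\ell\le D/2,\\ \sum_{J'\subseteq J\subseteq I}\mu_{J'},&\ell>D/2.\end{cases}\tag{3}$$
The mean of $\Theta_\ell$ is 1 in the first case and $3^{|I|}\le3^{D/2}$ in the second.

For $1\le\ell\le D$, let $\mathcal F_\ell$ consist of the $\ell$-sets $T\subseteq[N]\setminus I$ in which every point is near some point of $I\cup T$. If an $\ell$-set $T$ is not in $\mathcal F_\ell$, then by (L2) the terms of each $\mu^{J\cup T}$ cancel in pairs. Thus $K_T=0$.

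The set $\pi(I)$ is fixed by $C$. We claim that every $\ell$-set $W\subseteq[N]\setminus\pi(I)$ satisfies
$$\Pr\big[\pi^{-1}(W)\in\mathcal F_\ell\mid A'\big]\le\big(2^{22}D\Delta/N_0\big)^{\ell/2}.\tag{4}$$

First condition only on $C$. Reveal the preimages of the points of $W$ in a fixed order. Call a step a *hit* if the new point is near a point of $I$ or an earlier preimage. Each new point is uniform among at least $N_0-2D\ge N_0/2$ points. So each step is a hit with conditional probability at most $\zeta=4D\Delta/N_0\le1$.

If $\pi^{-1}(W)\in\mathcal F_\ell$, every point is a hit in this order or in the reverse order. One of the two orders then has at least $\ell/2$ hits. This has probability at most $2\cdot2^\ell\zeta^{\ell/2}\le4^\ell\zeta^{\ell/2}$.

Within $C$, the event in (4) is a disjoint union of patterns on sets $I\cup T$ with $|T|=\ell$. By Lemma 6(b), conditioning on $A'$ costs a factor of at most $256^\ell$. This proves (4).

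### 4.3. The contribution of one piece

Condition on $C$, and fix the restriction $w$ of $y$ to $\pi(I)$. This determines $z_I$.

Let $g$ be $1_B$ as a function of the remaining coordinates of $y$, and let $\beta$ be its mean. For each $\pi$, let $f_\pi$ be $1_{A'}$ as a function of the coordinates of $s$ outside $I$, and let $\alpha_\pi$ be its mean. Put $\alpha=\mathbb E_\pi[\alpha_\pi]=\Pr[A'\mid C]$.

The term $T=\emptyset$ contributes $\alpha\beta\mu_I(z_I)$ to $\mathbb E[1_{A'}1_BK\mid C,w]$. Let $E_\ell$ be the contribution of all $T$ of size $\ell\ge1$, and put
$$X_\pi=\sum_{T\in\mathcal F_\ell}\|g^{\pi(T)}\|^2.$$
Lemma 5(b), inequality (3), Cauchy–Schwarz over $T$ and Lemma 5(a) give
$$|E_\ell|\le2^\ell\,\Theta_\ell(z_I)\,(\kappa|\Gamma|)^{\ell/2}\ \mathbb E_\pi\big[\alpha_\pi^{1-1/\kappa}X_\pi^{1/2}\big].$$

Given $A'$, the law of $\pi$ is proportional to $\alpha_\pi$. Cauchy–Schwarz and Jensen's inequality therefore give
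$$\mathbb E_\pi\big[\alpha_\pi^{1-1/\kappa}X_\pi^{1/2}\big]\le\mathbb E_\pi[\alpha_\pi X_\pi]^{1/2}\,\mathbb E_\pi\big[\alpha_\pi^{1-2/\kappa}\big]^{1/2}\le\alpha^{1-1/\kappa}\,\mathbb E[X_\pi\mid A']^{1/2}.$$
Here $\alpha^{1-1/\kappa}\le2\alpha$ by Lemma 6(a). By (4) and Lemma 5(a),
$$\mathbb E[X_\pi\mid A']\le\big(2^{22}D\Delta/N_0\big)^{\ell/2}(\kappa|\Gamma|)^\ell\beta^{2-2/\kappa}.$$
The hypothesis on $N_0$ says that $2\kappa|\Gamma|\,(2^{22}D\Delta/N_0)^{1/4}\le1/16$. Combining these estimates,
$$|E_\ell|\le2\alpha\,\Theta_\ell(z_I)\,\beta^{1-1/\kappa}\,16^{-\ell}.\tag{5}$$

*Levels $\ell\le D/2$.* Distinguishing whether $\beta\ge2^{-\kappa}$, we get $\beta^{1-1/\kappa}\le2(\beta+2^{-\kappa})$. By (5), these levels contribute at most
$$\tfrac4{15}\,\alpha\,\mu_I(z_I)\,(\beta+2^{-\kappa})$$
in absolute value. Together with the term $T=\emptyset$, they contribute at least $-\alpha\mu_I(z_I)2^{-\kappa}$. When $w$ is uniform, so is $z_I$. The average over $w$ is thus at least $-\alpha2^{-4D}$.

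*Levels $\ell>D/2$.* After averaging over $w$, their total absolute value is at most
$$2\alpha\cdot3^{D/2}\cdot\tfrac{16}{15}\,4^{-D-1}\le\tfrac8{15}\,\alpha\,2^{-D}.$$

Adding the two bounds and multiplying by $\Pr[C]$ yields
$$\mathbb E[1_{A'}1_BK]\ge-2^{-D}\Pr[A'].\tag{6}$$

### 4.4. The remainder

Fix $\pi$, and now put $f_\pi(s)=1_{A_0}(\pi,s)$ and $g=1_B$. Since $\mathbb E|\mu^T|\le2^D$, Lemma 5(b) gives
$$\big|\mathbb E_{s,y}[f_\pi\,g\,K]\big|\le2^D\sum_T\|f_\pi^T\|\,\|g^{\pi(T)}\|\le2^D\|f_\pi\|.$$
The average over $\pi$ is at most $2^D\Pr[A_0]^{1/2}\le2^{-D}$. Adding (6) over all pieces proves Lemma 2. □

## 5. Construction of the hard instances

Theorem 1(b) follows by applying the next proposition, with a small enough error, to a template whose ratio is close to $\varrho^*$.

**Proposition 7.** *For every template and every $\varepsilon>0$ there is $\gamma>0$ with the following property. For all large $n$ and every linear relaxation of size at most $2^{n^\gamma}$, some instance $G$ with equal edge weights satisfies*
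$$\mathrm{OPT}(G)\le\mathrm{IND}+\varepsilon\qquad\text{and}\qquad\mathrm{REL}(G)\ge\mathrm{LIN}-\varepsilon.$$

### 5.1. Local distributions

The following lemma adapts the construction of Charikar et al. (2009). We include a proof because we need (L2) to hold exactly.

**Lemma 8.** *For every finite set $\Gamma$ and $\eta>0$ there is $\theta\in(0,1)$ with the following property. Let $L\ge1$ and $D\ge2$ be integers with*
$$(D|\Gamma|)^5L^2\theta^L\le1-\theta.\tag{7}$$
*Let $H$ be a graph of girth greater than $2L+2$. Suppose each edge $uv$ carries a constraint $z_v=\chi_{uv}(z_u)$, where $\chi_{uv}$ is a bijection of $\Gamma$. Call distinct vertices near if their distance is at most $L$. Then there is a local family of degree $D$ on $V(H)$ under which every constraint holds with probability at least $1-\eta$.*

**Proof:** Define $\hat H$ on $V(H)\times\Gamma$ by joining $(u,a)$ to $(v,\chi_{uv}(a))$ for each edge $uv$. Paths and cycles of $\hat H$ project to non-backtracking walks in $H$. Hence $\hat H$ has girth greater than $2L+2$, and distinct vertices of one fibre $\{v\}\times\Gamma$ have distance greater than $2L+2$.

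For vertices $x,x'$ of $\hat H$, put $Y(x,x')=\theta^{\mathrm{dist}(x,x')}$ if their distance is at most $L$, and $Y(x,x')=0$ otherwise. We claim that $\theta Y+(1-\theta)\mathrm{Id}$ is positive semidefinite on every set $Z$ of $m\le D|\Gamma|$ vertices.

Let $H'$ consist of $Z$ and all paths of length at most $L$ between its members. By the girth bound, two vertices are joined by at most one path of length at most $L+1$. So $H'$ has at most $m^2L$ vertices and at most $m^4L^2$ paths of length $L+1$.

Keep each edge of $H'$ independently with probability $\theta$. Let $Y'(x,x')$ be the probability that $x,x'\in Z$ are connected. The matrix $Y'$ is positive semidefinite, since it is an average of matrices of equivalence relations. Any connection other than the unique short path requires a surviving path of length $L+1$. Therefore $0\le Y'-Y\le m^4L^2\theta^L$ entrywise on $Z$. By (7), the least eigenvalue of $Y$ on $Z$ is at least $-(1-\theta)$. This proves the claim.

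For $|U|\le D$, take a centred Gaussian vector $\xi$ on $U\times\Gamma$ with covariance $\theta Y+(1-\theta)\mathrm{Id}$. Put $z_v=\arg\max_a\xi(v,a)$, and let $\mu_U$ be the density of $z_U$. The covariances do not depend on $U$, which gives (L1).

The coordinates in one fibre are independent standard normals. If $v$ is near no point of $U$, its fibre is also independent of all other fibres. This gives (L2).

For an edge $uv$, the $|\Gamma|$ pairs $\big(\xi(u,a),\xi(v,\chi_{uv}(a))\big)$ are independent, each with correlation $\theta^2$. The probability that the constraint holds thus depends only on $\theta$ and $|\Gamma|$, and it tends to 1 as $\theta\to1$. □

### 5.2. Vertices and colourings

Fix the template and $0<\delta\le\sigma_{\min}/3$. All constants below depend only on the problem, the template and $\delta$.

Choose a large integer $Q>1/(\delta\sigma_{\min})$, and let $\Gamma$ be the symmetric group on $[Q]$. For each type $i$, choose a map $\varphi_i:[Q]\to[q]$ whose colour counts are within 1 of $Qp_i$. For each template edge $e=(i_1,\dots,i_r)$, choose a map $[Q]\to[q]^r$ whose counts are within 1 of $Q\nu_e$.

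The $j$-th component of the latter map has the same counts as $\varphi_{i_j}$, up to an error independent of $Q$. It therefore agrees with $\varphi_{i_j}\circ\tau_{e,j}$, for some $\tau_{e,j}\in\Gamma$, on all but a bounded number of arguments. Taking $Q$ large enough, we obtain
$$\bar a_e:=\frac1Q\sum_{u\in[Q]}a_e\big(\varphi_{i_1}(\tau_{e,1}u),\dots,\varphi_{i_r}(\tau_{e,r}u)\big)\ge\mathbb E_{\nu_e}[a_e]-\delta.\tag{8}$$

Put $N=\lfloor(1-\delta)n/Q\rfloor$, and divide $[N]$ into classes $V_i$ whose sizes are within 1 of $m_iN$. For large $n$, each class has at least $N_0=N/C_0$ points, where $C_0=2/\min_im_i$. The $n$ vertices of our instances are the pairs in $[N]\times[Q]$ and $n-QN$ spare vertices.

For $y\in\Gamma^N$, define
$$x_y(v,u)=\varphi_i(y_v(u))\qquad(v\in V_i,\ u\in[Q]).$$
The number of pairs with colour $c$ does not depend on $y$. It is at most
$$(1-\delta)\sigma_cn+n/Q+O(1),$$
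which is at most $k_c$ for large $n$. Hence one fixed colouring of the spare vertices makes every $x_y$ feasible.

### 5.3. Edges and the optimum

Put $d=\lceil Q\ln q/\delta^2\rceil$. Draw $dN$ independent *bundles* as follows.

1. Choose a template edge $e=(i_1,\dots,i_r)$ with probability $\omega_e$.
2. For each $j$, choose $v_j\in V_{i_j}$ and $\psi_j\in\Gamma$, all uniformly and independently.
3. Form the $Q$ edges $\big((v_1,\psi_1u),\dots,(v_r,\psi_ru)\big)$ for $u\in[Q]$, each with payoff $a_e$.

Fix a colouring of $[N]\times[Q]$, and let $t_i$ be its colour distribution on $V_i\times[Q]$. The mean payoff of a bundle lies in $[0,1]$ and has expectation $F(t)$. Apply Hoeffding's inequality and a union bound over the $q^{QN}$ colourings. With probability $1-o(1)$:

(i) every colouring has mean payoff at most $F(t)+\delta$ over all bundles.

By (8) and the law of large numbers, with probability $1-o(1)$:

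(ii) the average of $\bar a_e$ over all bundles is at least $\mathrm{LIN}-2\delta$.

Consider the incidence multigraph that joins each bundle to its points $v_1,\dots,v_r$. Put
$$d'=dr^2C_0,\qquad\Lambda=\frac{4d'}{\delta}+1,\qquad L=\Big\lfloor\frac{\ln N}{4\ln\Lambda}\Big\rfloor.$$
Delete every bundle that shares a point with more than $4d'/\delta$ other bundles. Delete also every bundle on a cycle of length at most $2L+2$, counting double edges as cycles.

A bundle meets at most $d'$ others in expectation, so the first rule deletes it with probability at most $\delta/4$. The expected number of cycles of length $2j$ is at most $(dN)^jr^{2j}(C_0/N)^j=(d')^j$. The second rule thus deletes at most $(L+1)^2\Lambda^{L+1}=o(N)$ bundles in expectation. By Markov's inequality, we can fix an outcome that satisfies (i) and (ii) and loses at most a $\delta$-fraction of the bundles.

Let $G$ consist of the edges of the remaining bundles, with equal weights. Each edge has distinct ends. The remaining incidence graph $H$ has girth greater than $2L+2$ and maximum degree at most $\Lambda$.

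There are $(\delta+o(1))n$ spare vertices. So for every feasible colouring, $\sum_im_it_i$ is within $3\delta$ of $\boldsymbol\sigma$ in each coordinate. By (i), the value of the colouring in $G$ is at most $(F(t)+\delta)/(1-\delta)\le F(t)+4\delta$. Lemma 4 now gives
$$\mathrm{OPT}(G)\le\mathrm{IND}+4\delta+3r\delta/\sigma_{\min}.\tag{9}$$

### 5.4. The value of the relaxation

On the edge of $H$ between a bundle $b$ and its $j$-th point, place the constraint
$$z_{v_j}=\tau_{e,j}\,z_b\,\psi_j^{-1}.$$
If all $r$ constraints at $b$ hold, then $x_z$ gives the vertex $(v_j,\psi_ju)$ the colour $\varphi_{i_j}(\tau_{e,j}z_bu)$. As $z_b$ permutes $[Q]$, the bundle then has mean payoff exactly $\bar a_e$.

Take $\theta$ from Lemma 8 with $\eta=\delta/r$, and put $D=\lfloor N^{2\gamma}\rfloor$. Since $\theta^L=N^{-\Omega(1)}$, condition (7) holds for a small enough constant $0<\gamma\le1/20$ and all large $n$.

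Restrict the resulting local family to subsets of $[N]$, and form $K$. Each point is near at most $\Delta=2\Lambda^L\le2N^{1/4}$ others. Thus $D^5\Delta\le2N^{3/4}$, and the hypothesis of Lemma 2 holds for large $n$.

Let $h(z)=\omega_G(x_z)$. This is an average over bundles of functions of $r$ coordinates. Under the local distribution on a bundle and its points, all $r$ constraints hold with probability at least $1-\delta$. By (ii), the remaining bundles have average $\bar a_e$ at least $\mathrm{LIN}-3\delta$. Hence (1) gives
$$\mathbb E[Kh]\ge\mathrm{LIN}-4\delta.$$

For $(\pi,s)\in\Omega$, let $G_{\pi,s}$ be the image of $G$ under the vertex permutation
$$(v,u)\mapsto(\pi(v),s_vu),$$
with the spare vertices fixed. It is isomorphic to $G$, so it also satisfies (9). Since $\pi$ preserves the classes, $x_y(\pi(v),s_vu)=x_z(v,u)$ with $z$ as in (2). Therefore $\omega_{G_{\pi,s}}(x_y)=h(z)$.

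If $R\le2^{n^\gamma}$, then $(R+1)2^{1-D}=o(1)$. By Lemma 3, some $G_{\pi,s}$ has $\mathrm{REL}(G_{\pi,s})\ge\mathrm{LIN}-5\delta$. Taking $\delta$ small proves Proposition 7, and with it Theorem 1(b). □

### 5.5. Semidefinite constraints of small order

**Corollary 9.** *Theorem 1(b) remains true, with a smaller $\gamma$, if $P$ is defined by equations and $R\le2^{n^\gamma}$ constraints $M_j(u)\succeq0$. Here each $M_j$ is an affine map to symmetric matrices of order at most $m\le n^\gamma$.*

**Proof:** We use a net argument, with a rescaling in the spirit of Briët et al. (2015). Work in the affine hull of the points $u_x$. Restrict each $M_j$ to the orthogonal complement of the common kernel of the matrices $M_j(u_x)$, and discard it if this complement is zero.

Let $u^j$ maximize $\det M_j$ on the convex hull of the $u_x$. After a congruence, $M_j(u^j)=\mathrm{Id}$. First-order optimality then gives $\operatorname{tr}M_j(u_x)\le m$ for all $x$. The average $\bar u$ of the points $u^j$ satisfies $M_j(\bar u)\succeq\mathrm{Id}/R$ for every $j$.

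Fix $0<\delta<1$ and put $\eta=\delta/(2Rm^2)$. Define a polyhedron $P'$ in the affine hull by two kinds of inequalities:

- all entries of $M_j(u)$ lie in $[-m,m]$;
- $v^{\mathsf T}M_j(u)v\ge0$ for all $v$ in an $\eta$-net of the unit sphere.

Then $P'$ contains every $u_x$ and has size at most $R(2m^2+(3/\eta)^m)=2^{O(n^{2\gamma})}$.

For $u\in P'$ we have $M_j(u)\succeq-2\eta m^2\,\mathrm{Id}$, so $(1-\delta)u+\delta\bar u\in P$. Since $\ell_G(\bar u)\ge0$, the factor of $P'$ is at least $1-\delta$ times that of $P$. Now apply Theorem 1(b) to $P'$ with $\varepsilon/2$, and take $\delta$ small. □

## 6. The factors for the six problems

We now prove Theorem 1(c). Write $p_i,t_i\in[0,1]$ for the probability of belonging to $S$. Two choices of $t$ are always admissible: $t=p$, which is linear randomized rounding, and $t\equiv\sigma$, which is independent sampling. The lower bounds on $\varrho^*$ are the classical guarantees, restated for templates.

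For the upper bounds we use two templates, each with a single edge $(1,1)$.

- $\mathcal T_=$ has one type, with $p_1=\sigma$. Under $\nu$ the two ends always lie on the same side. The only admissible choice is $t_1=\sigma$.
- $\mathcal T_{\ne}$ has a type of mass $2\min\{\sigma,1-\sigma\}$, with $p_1=1/2$. Under $\nu$ the two ends always lie on opposite sides. Any remaining mass forms a second type, with $p_2=0$ if $\sigma<1/2$ and $p_2=1$ if $\sigma>1/2$.

### 6.1. MAX-$k$-CUT

Put $s=p_i+p_j$. Per unit weight, an edge $(i,j)$ contributes at most $\min\{s,2-s\}$ to $\mathrm{LIN}$. Its contribution to $F(p)$ is
$$s-2p_ip_j\ge\tfrac12s(2-s)\ge\tfrac12\min\{s,2-s\}.$$
The template $\mathcal T_{\ne}$ has $\mathrm{LIN}=1$ and $\mathrm{IND}=1/2$. Hence $\varrho^*=1/2$.

### 6.2. MAX-$k$-UNCUT

Every template has $\mathrm{LIN}\le1$, and independent sampling gives $1-2\sigma(1-\sigma)$. Both bounds are attained by $\mathcal T_=$. Hence $\varrho^*=1-2\sigma(1-\sigma)$.

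**Corollary 10.** *For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large even $n$. For every linear relaxation of minimum bisection with a graph-independent feasible region and size at most $2^{n^\gamma}$, there is a graph whose relaxed value is at most an $\varepsilon$-fraction of its edges, although every bisection cuts at least a $(1/2-\varepsilon)$-fraction.*

**Proof:** Replace each $\ell_G$ by $1-\ell_G$, and apply Proposition 7 to $\mathcal T_=$ with $\sigma=1/2$. □

### 6.3. MAX-$k$-DIRECTED-CUT

The template $\mathcal T_{\ne}$ has $\mathrm{LIN}=1/2$ and $\mathrm{IND}=1/4$. The matching lower bound is due to Ageev et al. (2001), and we repeat their argument for templates.

We have $\mathrm{LIN}\le\sum_{e=(i,j)}\omega_e\min\{p_i,1-p_j\}$. Replace $p$ by a maximizer of this sum subject to $\sum_im_ip_i=\sigma$. Among maximizers, take one with the fewest distinct numbers $\min\{p_i,1-p_i\}$ in $(0,1/2)$.

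Suppose there are two such numbers. Vary them along a line that preserves $\sum_im_ip_i$. The objective is affine, hence constant, until one of them meets $0$, $1/2$ or another such number. This contradicts the choice of $p$. So all $p_i$ lie in $\{0,\delta,1/2,1-\delta,1\}$ for some $0<\delta<1/2$.

Obtain $t$ by raising all entries $\delta$ equally and lowering all entries $1-\delta$ equally, preserving the weighted sum. Stop when the former reach 1 or the latter reach 0. If either kind of entry is absent, put $t=p$. Use $p$ with probability $\lambda=1/(2-2\delta)$, and $t$ otherwise.

For an edge $(i,j)$, let $u\le u'$ be the two numbers $p_i$ and $1-p_j$. We may assume $u>0$.

- If $u'\ge1-\delta$, the expected payoff is at least $\lambda uu'\ge u/2$.
- If $u'=1/2$, then $t_i\ge p_i$ and $t_j\le p_j$. Both choices give at least $u/2$.
- If $u=u'=\delta$, then $t_i(1-t_j)\ge\delta$. The expected payoff is at least $\lambda\delta^2+(1-\lambda)\delta=u/2$.

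Hence $\varrho^*=1/2$.

### 6.4. MAX-$k$-DIRECTED-UNCUT

Again $\mathrm{LIN}\le1$, and independent sampling gives $1-\sigma(1-\sigma)$. Both bounds are attained by $\mathcal T_=$. Hence $\varrho^*=1-\sigma+\sigma^2$.

### 6.5. MAX-$k$-DENSE-SUBGRAPH

Per unit weight, an edge contributes at most $\min\{p_i,p_j\}$ to $\mathrm{LIN}$. The average of its payoffs under $t=p$ and $t\equiv\sigma$ is
$$\tfrac12(p_ip_j+\sigma^2)\ge\sigma\sqrt{p_ip_j}\ge\sigma\min\{p_i,p_j\}.$$
The template $\mathcal T_=$ has $\mathrm{LIN}=\sigma$ and $\mathrm{IND}=\sigma^2$. Hence $\varrho^*=\sigma$.

### 6.6. MAX-$k$-VERTEX-COVER

With $s=p_i+p_j$, an edge contributes at most $\min\{1,s\}$ to $\mathrm{LIN}$ per unit weight. Under $t=p$ its payoff is at least $s-s^2/4\ge\frac34\min\{1,s\}$. Under $t\equiv\sigma$ its payoff is $2\sigma-\sigma^2$.

For $\sigma\le1/2$, the template $\mathcal T_{\ne}$ forces $t_1\le1/2$. It has $\mathrm{LIN}=1$ and $\mathrm{IND}=3/4$.

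For $\sigma\ge1/2$, take one type and one edge. Let $\nu$ put both ends in $S$ with probability $2\sigma-1$, and each end alone in $S$ with probability $1-\sigma$. Then $\mathrm{LIN}=1$ and $\mathrm{IND}=2\sigma-\sigma^2$.

Hence $\varrho^*=\max\{3/4,2\sigma-\sigma^2\}$. This completes the proof of Theorem 1. □

## 7. Questions and open problems

- How does the best exponent $\gamma$ depend on $\varepsilon$? For unconstrained MAX-CUT it must tend to zero with $\varepsilon$ (Hopkins et al., 2020).
- Does Lemma 2 have an analogue for sum-of-squares solutions and semidefinite relaxations of polynomial order?
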